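# The Price of Full Matching in Large Ride-Hailing Networks: Exact Orders of the Optimal Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ride-hailing platform obeys *full matching* if it never keeps a vehicle idle in a zone where a passenger is waiting. Gao et al. (2023) proved that this rule is free in a stylized deterministic network. This study determines its cost in a stochastic network with $N$ vehicles, impatient passengers and unequal exponential travel times. We measure the long-run profit lost against the fluid optimum. When vehicles are scarce, the answer depends on an integer depth $k$ and a cycle polynomial, both read from the fluid plan. If the polynomial has a root with positive real part, the optimal loss is $\Theta(\sqrt N)$. If it is stable, the optimal loss is $O(1)$ for $k=0$ and $\Theta(N^{k/(2k+1)})$ for $k\ge1$. In the last case, under a condition on unserved demand, full matching multiplies the loss by exactly $\Theta((\log N)^{(k+1)/(2k+1)})$. Every depth occurs, and explicit policies attain all these orders. When vehicles are ample, the price of full matching can be polynomial.

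## 1. Introduction

Ride-hailing platforms move their supply in two ways. They relocate empty vehicles, and they choose among waiting passengers, which determines where each vehicle next becomes available. Gao et al. (2023) combine these decisions in a two-layer framework. A strategic layer plans vehicle flows between zones, and an execution layer follows the plan subject to full matching. They prove that full matching costs nothing when demand is deterministic, all trips take one period, passengers wait one period and relocation is free.

Three questions remain. How closely can any online policy follow the plan when demand and travel are random? How much does full matching add to the loss? How quickly should the strategic layer react?

These questions have two sources of difficulty. First, a correction made in one zone reaches another only after one or more trips. Second, a zone that rations its demand cannot hold idle vehicles as a safety stock, because each spare vehicle must take a passenger whom the plan would decline.

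The contributions of this study are the following.

1. We determine the order of the optimal loss for a scarce fleet in general position. Its exponent takes the values $0,\frac13,\frac25,\frac37,\dots$ and $\frac12$, according to an explicit rule on the graph of the plan. The lower bounds hold for all non-anticipative policies, including learned ones.
2. We determine the price of full matching, including the exact power of $\log N$. We also show that this price can be polynomial when the fleet is ample.
3. We construct two-layer policies of optimal order. The execution layer uses a priority rule, and the analysis prescribes the length of the strategic interval.

Section 2 reviews related work, and Section 3 states the model and the main theorem. Sections 4 and 5 develop the two layers. Section 6 presents examples, and Section 7 concludes. The proofs are in Appendix B.

## 2. Literature Review

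Braverman et al. (2019) model ride-hailing as a closed queueing network and prove that static fluid-based relocation is asymptotically optimal. Banerjee et al. (2022), Benjaafar and Shen (2023) and Elmachtoub and Shi (2026) give finite-fleet guarantees for static policies. With travel times and a fixed network, the best of these correspond to a loss of $O(\sqrt N)$. Kanoria and Qian (2024) analyze state-dependent control, mainly with instantaneous trips. Alwan et al. (2024) include travel times in a heavy-traffic approximation, and Chen et al. (2024) improve on static policies through dynamic pricing. These models do not choose among waiting passengers under full matching.

A second stream studies matching queues in which matched agents leave. A general position condition then yields bounded regret, both without abandonment (Kerimov et al., 2025) and with it (He et al., 2026). Our results show that this conclusion fails when matched supply returns after a delay.

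Two earlier ideas underlie our analysis. In linear control, right-half-plane zeros limit the accuracy attainable with cheap control (Kwakernaak and Sivan, 1972). In inventory theory, state-dependent ordering with exponential lead times can beat the square-root cost of base-stock policies (Stolyar and Wang, 2022). To our knowledge, neither the depth formula nor the price of full matching established here has appeared in this literature.

## 3. Methodological Framework

### 3.1. The System

There are $n$ zones, $N$ vehicles and a finite set of routes. Route $e$ runs from zone $i(e)$ to zone $j(e)$, pays $r_e\in\mathbb R$, and has exponential travel time with mean $\tau_e=1/\mu_e$. Loops and parallel routes are allowed.

On a *passenger route*, requests arrive at Poisson rate $N\lambda_e$, and each waiting passenger quits at rate $\theta>0$. A *relocation route* needs no passenger, and we put $\lambda_e=\infty$. All clocks are independent.

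Let $Y_e$ count vehicles on route $e$, $Q_e$ its waiting passengers, and $I_i$ idle vehicles in zone $i$. Let $D_e(t)$ count dispatches. A policy may be randomized and history-dependent, and may dispatch at any time. The initial state is arbitrary.

A policy obeys **full matching** if $I_{i(e)}Q_e=0$ at all times for every passenger route $e$. Without relocation routes, this is the continuous-time form of the constraint in Gao et al. (2023). With relocation routes it is weaker than theirs, since a vehicle may be relocated at drop-off, as in Braverman et al. (2019).

### 3.2. The Plan

The fluid benchmark is

$$
R=\max\Big\{\sum_e r_ex_e:\ \sum_{i(e)=i}x_e=\sum_{j(e)=i}x_e\ \ \forall i,\quad \sum_e\tau_ex_e\le1,\quad 0\le x\le\lambda\Big\}. \tag{1}
$$

The loss of a policy $\pi$ is

$$
L(\pi)=\limsup_{T\to\infty}\Big(NR-\frac1T\,\mathbb E\sum_e r_eD_e(T)\Big).
$$

Let $L^*$ be its infimum over all policies and $L^{\rm FM}$ its infimum under full matching. The network is fixed and $N\to\infty$.

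**Assumption 1 (scarce fleet in general position).** There are an optimal plan $x$ with $\sum_e\tau_ex_e=1$, a price $g>0$ and potentials $V_i$ such that $\rho_e=r_e-g\tau_e+V_{j(e)}-V_{i(e)}$ splits the routes into:

- *saturated* routes $\mathcal S$, with $\rho_e>0$ and $x_e=\lambda_e$;
- *marginal* routes $\mathcal B$, with $\rho_e=0$ and $0<x_e<\lambda_e$;
- *declined* routes $\mathcal D$, with $\rho_e<0$ and $x_e=0$.

Moreover, $|\mathcal B|=n$, and the columns of $\mathcal B$ in the balance and fleet constraints are linearly independent.

This is primal and dual nondegeneracy with a binding fleet constraint. Ignoring directions, $\mathcal B$ is then a connected spanning graph with exactly one cycle. A zone is **critical** if no marginal route leaves it.

Orient the cycle so that its forward routes $\mathcal C^+$ are at least as numerous as its backward routes $\mathcal C^-$. From any zone, walk along $\mathcal B$ to the cycle and then once around it. The *climb* after $m\ge0$ steps is the number of routes crossed against their direction minus the number crossed along it. The **depth** $k$ is the largest climb over all starting zones and all $m$. It is zero exactly when no zone is critical.

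The **cycle polynomial** is

$$
p(s)=\prod_{e\in\mathcal C^+}(1+s\tau_e)-\prod_{e\in\mathcal C^-}(1+s\tau_e).
$$

**Assumption 2 (no borderline travel times).** The degree of $p$ is $|\mathcal C^+|$, and $p$ has no nonzero root on the imaginary axis.

The plan is **unstable** if $p$ has a root with positive real part, and **stable** otherwise. If $k=0$, then $\mathcal C^-$ is empty and the plan is stable.

### 3.3. Main Result

**Theorem 1.** *Under Assumptions 1 and 2, with $\kappa=k/(2k+1)$, the optimal losses are as follows.*

| Plan | $L^*$ | $L^{\rm FM}$ |
|---|---|---|
| $k=0$ | $O(1)$ | $O(1)$ |
| Stable, $k\ge1$ | $\Theta(N^\kappa)$ | $\Theta\big(N^\kappa(\log N)^{1-\kappa}\big)$ |
| Unstable | $\Theta(\sqrt N)$ | $\Theta(\sqrt N)$ |

*The lower bound containing the logarithm assumes that a declined passenger route leaves each critical zone. No other bound needs this condition.*

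The theorem follows from Propositions 2, 4 and 5. Its exponents have a simple interpretation. Over a short time $\Delta$, a critical zone accumulates noise of order $\sqrt{N\Delta}$. A correction that must pass through $k$ trips changes its supply by order $N\Delta^{k+1}$. These quantities meet at order $N^\kappa$. Full matching also requires protection against rare shortages of passengers, which produces the logarithm.

## 4. The Strategic Layer

Throughout, $|\cdot|$ is the maximum norm, and $c,C$ are positive constants independent of $N$.

### 4.1. Limits on Every Strategy

Put $h_e(s)=1/(1+s\tau_e)$. Let $M(s)$ have one row per zone and columns

$$m_e(s)=\mathbf e_{i(e)}-h_e(s)\mathbf e_{j(e)}.$$

**Proposition 1.**

*(a) For $\operatorname{Re}s\ge0$, the matrix $M_{\mathcal B}(s)$ is singular exactly when $p(s)=0$.*

*(b) As $s\to+\infty$, $\|M_{\mathcal B}(s)^{-1}\|=\Theta(s^k)$.*

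*(c) If $k\ge1$ and $s$ is large and real, there is $w\ge0$ with $|w|=1$ and $|w^\top m_e(s)|\le Cs^{-k}$ on $\mathcal B$. It satisfies $w_i\le C/s$ at every noncritical zone.*

Such a $w$ describes a combination of zone supplies that marginal dispatches can hardly change on the time scale $1/s$.

**Proposition 2.**

*(a) If the plan is unstable, then $L^*\ge c\sqrt N$.*

*(b) If $k\ge1$, then $L^*\ge cN^\kappa$.*

*(c) If $k\ge1$ and a declined passenger route leaves each critical zone, then $L^{\rm FM}\ge cN^\kappa(\log N)^{1-\kappa}$.*

### 4.2. A Linear Model of Deviations

For the rest of this section the plan is stable. Give each zone $i$ an outgoing *default route* $e_i$. Choose it marginal if $i$ is noncritical, and saturated otherwise. The default route of a critical zone is called its *buffer route*. Let $\mathcal U$ be the set of marginal routes that are not defaults.

Let $y_e=Y_e-N\tau_ex_e$. At a critical zone $v$, add $I_v$ to $y_{e_v}$ and put $q_v=Q_{e_v}-I_v$. If no other zone has idle vehicles, then $z=(y,q)$ lies in

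$$\mathcal Z=\Big\{(y,q):\sum_ey_e=0\Big\}.$$

The strategic layer changes the dispatch rates on $\mathcal U$ by a vector $u$, and default routes receive the remaining vehicles. Thus the rate deviations are $d_e=u_e$ on $\mathcal U$,

$$d_{e_i}=\sum_{j(e)=i}\mu_ey_e-\sum_{e\in\mathcal U,\ i(e)=i}u_e$$

on default routes, and zero elsewhere. Write $\dot z=\mathbf Az+\mathbf Bu$ for the system on $\mathcal Z$ given by

$$
\dot y_e=d_e-\mu_ey_e,\qquad \dot q_v=-d_{e_v}-\theta q_v. \tag{2}
$$

**Proposition 3.**

*(a) There is a smooth matrix function $U$, supported in $[1,2]$, such that the solution of $\dot Z=\mathbf AZ+\mathbf BU$ with $Z(0)=\mathrm{Id}_{\mathcal Z}$ decays exponentially.*

*(b) For every smooth $f$ that is constant on $(-\infty,0]$, system (2) has a solution $(z^f,u^f)$ with $q^f=f$. It depends causally on $f$, is constant for $t\le0$, and satisfies*

$$|z^f(t)|+|u^f(t)|\le C\max_{0\le m\le k+1}\ \sup_{t'\le t}|f^{(m)}(t')|.$$

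### 4.3. Strategic Guidance

Take $\gamma=\log N$ under full matching and $\gamma=1$ otherwise. For a small constant $\eta$ and large constants $K_0,K_1,K_2$, set

$$
\Delta=K_2(\gamma/N)^{1/(2k+1)},\qquad \ell=K_1\sqrt{N\Delta\gamma},\qquad t_m=K_0\log N+m\Delta .
$$

Here $\Delta$ is the strategic interval, and $\ell=\Theta(N^\kappa\gamma^{1-\kappa})$.

A tracking phase starts at time 0. The platform observes the disturbance

$$\omega(t)=z(t)-z(0)-\int_0^t(\mathbf Az+\mathbf Bu)\,dt'.$$

Writing $z^0=(y^0,q^0)=z-z^f$, it uses $u=u^f+u^0$, where

$$
u^0(t)=U(t)z^0(0)+\int_0^tU(t-t')\,d\omega(t'). \tag{3}
$$

It remains to choose $f$. Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Coordinatewise, put

$$
f(t)=\eta N+(2\ell-\eta N)\chi(t-t_0-1)+\varphi(t). \tag{4}
$$

The correction $\varphi$ is zero until $t_0$. On $[t_m,t_{m+1}]$ it is

$$
\varphi(t)=\varphi(t_m)-\chi\Big(\frac{t-t_m}{\Delta}\Big)[\varepsilon_m]_\ell,\qquad \varepsilon_m=q^0(t_m)+\varphi(t_m), \tag{5}
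$$

where $[\cdot]_\ell$ truncates each coordinate to $[-\ell,\ell]$.

The slow term (3) keeps the fleet near the plan. The fast term (5) keeps about $2\ell$ passengers waiting on each buffer route. All rates for a strategic interval are known at its start. If $k=0$, we omit $q$ and $f$ and take $z^f=u^f=0$.

## 5. The Execution Layer

### 5.1. Proportional Mechanism

In this subsection, $x$ may be any feasible plan that uses the whole fleet and whose support connects all zones. Write $x_i=\sum_{i(e)=i}x_e$.

A vehicle arriving in zone $i$ draws an outgoing route $e$ with probability $x_e/x_i$ and takes it if possible. Otherwise it uses the first available fallback:

1. take any waiting passenger;
2. take a relocation route in the support of $x$;
3. idle until a passenger appears.

Initially idle vehicles also use these fallbacks. The mechanism obeys full matching.

Put $\bar q_e=(\lambda_e-x_e)/\theta$ on passenger routes. Let $\mathsf d(t)$ be the distance of $(Y,I,Q)/N$ from $((\tau_ex_e)_e,0,\bar q)$.

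**Proposition 4.** *Under this mechanism,*

$$\mathbb E\,\mathsf d(t)^2\le Ce^{-ct}\,\mathbb E\,\mathsf d(0)^2+C/N.$$

*For the optimal plan, its loss is $O(\sqrt N)$.*

For unstable plans, this static mechanism is therefore already of optimal order.

### 5.2. Priority Mechanism

The constant solution of Proposition 3(b) with $f\equiv\eta N$ defines a plan $x'=x+d/N$. For small $\eta$, this plan is feasible, uses the whole fleet and has the same support as $x$. Its scaled backlog on each buffer route is $\eta$. The policy repeats the following cycle.

**Algorithm 1.**

1. **Reset.** Run the proportional mechanism for $x'$ for $t_0$ time units.
2. **Track.** For $N^2$ time units, compute $u$ from (3)–(5) and operate as follows.
   - Each new passenger on a saturated nondefault route creates a *job*, which is cancelled if that passenger quits.
   - On $e\in\mathcal U$, jobs are issued at Poisson rate $(Nx_e+u_e)^+$.
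   - An arriving vehicle performs an outstanding job of its zone. If there is none, it takes the default route.
   - When $\gamma=1$, a vehicle that finds its buffer route empty waits for a passenger on that route.
3. **Failure.** Declare failure if tracking starts with $\mathsf d>\eta^2$, measured relative to $x'$, or if a prescribed passenger route is empty and waiting is not allowed. Use the proportional mechanism for the rest of that cycle.

When $\gamma=\log N$, this policy obeys full matching on every sample path.

**Proposition 5.** *For a stable plan and suitable constants, Algorithm 1 has loss $O(1)$ if $k=0$, and $O(N^\kappa\gamma^{1-\kappa})$ if $k\ge1$.*

## 6. Illustrative Networks

### 6.1. Toy Networks

Take a positive circulation $x$ with $\sum_e\tau_ex_e=1$ and a connected spanning subgraph $\mathcal B$ with one cycle and $p'(0)\ne0$. Set $(\lambda_e,r_e)=(2x_e,\tau_e)$ on $\mathcal B$, and $(x_e,2\tau_e)$ on the other routes. Add an outgoing passenger route with $r_e=\tau_e/2$ at each zone. Assumption 1 holds with $g=1$ and $V=0$, and the added routes are declined.

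**A ring.** Let the marginal routes be a loop at zone 0 and the path $0\to1\to\dots\to k$. Let $k\to0$ be saturated. This plan is stable and has depth $k$, so every exponent in Theorem 1 occurs.

**A diamond.** Let the marginal routes be $1\to2\to4$, with times $1,\tau$, and $1\to3\to4$, with times $2,3$. Let $4\to1$ be saturated. Then $k=2$ and

$$p(s)=(\tau-4)s+(\tau-6)s^2.$$

Hence $L^*=\Theta(N^{2/5})$ for $\tau\notin[4,6]$, whereas $L^*=\Theta(\sqrt N)$ for $4<\tau<6$. The exponent changes although the classification of the routes does not.

### 6.2. An Ample Fleet

**Proposition 6.** *Suppose that the routes split as in Assumption 1, but $g=0$, $\sum_e\tau_ex_e<1$ and $\mathcal B$ is a spanning tree. Suppose that a declined passenger route leaves every zone other than a zone $o$. Let $k\ge1$ be the largest climb along tree paths toward $o$. Then*

$$L^*=O(1),\qquad L^{\rm FM}\ge cN^\kappa(\log N)^{1-\kappa}.$$

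For an example, take marginal routes $0\to o$ and $0\to1\to\dots\to k$ with demand 2. Take saturated routes $o\to0$ and $k\to0$ with demand 1, and add a route $i\to o$ for each $0\le i\le k$. Let the marginal route $0\to o$ pay $k+2$ and all other routes pay 1. With short travel times, the hypotheses hold for $V_i=-i$ and $V_o=-k-2$.

## 7. Conclusion

For a scarce fleet, the depth and cycle polynomial of the fluid plan determine how closely it can be followed. Full matching never changes the exponent of the loss, and Theorem 1 identifies the logarithmic factor it can add. A two-layer policy attains the optimal order by keeping a small backlog of valuable passengers in each critical zone.

The analysis assumes stationary demand, a fixed fleet, exponential travel times and no pick-up time. Its constants depend on the network. For an ample fleet, we prove a polynomial separation but no matching upper bound under full matching.

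## Appendix A. Nomenclature

| Notation | Meaning |
|---|---|
| $Y_e,\ Q_e,\ I_i$ | Traveling vehicles, waiting passengers, idle vehicles |
| $A_e,\ G_e$ | Cumulative passenger arrivals and abandonments |
| $D_e,\ F_e$ | Cumulative dispatches and finished trips |
| $\mathcal S,\ \mathcal B,\ \mathcal D$ | Saturated, marginal and declined routes |
| $\tilde X$ | A counting process $X$ minus its compensator |
| $\hat X$ | $\int_{(0,\infty)} e^{-st}\,dX(t)$ |

## Appendix B. Proof

We take $N$ large and use the Bernstein inequality for martingales (van de Geer, 1995). If $X(0)=0$, the jumps of $X$ are bounded by a constant, and its predictable quadratic variation is at most $v$, then

$$
\mathbb P\big(\sup_t|X(t)|\ge a\big)\le2\exp\big(-ca^2/(v+a)\big). \tag{6}
$$

### B.1. Proof of Proposition 1

**(a)** A left null vector satisfies $w_{i(e)}=h_ew_{j(e)}$ on $\mathcal B$. Since $\mathcal B$ is connected, a nonzero solution exists exactly when these relations are consistent around the cycle. This condition is $p(s)=0$.

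**(b)** Suppose the walk leaves zone $v$ by route $e$ and reaches $v'$. Then

$$
\mathbf e_v=m_e+h_e\mathbf e_{v'}\quad\text{(forward)},\qquad
\mathbf e_v=-h_e^{-1}m_e+h_e^{-1}\mathbf e_{v'}\quad\text{(backward)}.
$$

Iterate along the walk, and solve the equation obtained when the cycle closes. This expresses $\mathbf e_v$ in the columns of $M_{\mathcal B}$. Closing the cycle divides the coefficients of its routes by $p(s)/\prod_{\mathcal C^+}(1+s\tau_e)$, which has a finite nonzero limit by Assumption 2.

Since $h_e=\Theta(1/s)$, each route on the walk has a coefficient of order $s^a$, where $a$ is the larger of the climbs just before and just after it. The largest such $a$ is $k$.

**(c)** Normalize a row of $M_{\mathcal B}^{-1}$ containing an entry of order $s^k$. Then $|w^\top m_e|\le Cs^{-k}$ on $\mathcal B$. Replacing the entries of $w$ by their absolute values preserves this bound, because $h_e>0$. If a marginal route $e$ leaves $i$, then $w_i\le h_e+Cs^{-k}\le C/s$. ∎

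### B.2. Proof of Proposition 2

**Step 1: the loss identity.** Define the nondecreasing process

$$
\Lambda(T)=g\int_0^T\sum_iI_i\,dt+\theta\sum_{\mathcal S}\rho_e\int_0^TQ_e\,dt+\sum_{\mathcal D}|\rho_e|D_e(T).
$$

Up to errors bounded uniformly in $T$, we have

$$
\sum_e(V_{i(e)}-V_{j(e)})D_e(T)=0,\qquad \tau_e\mathbb ED_e(T)=\mathbb E\int_0^TY_e\,dt,
$$

and, on passenger routes, $\mathbb ED_e(T)=N\lambda_eT-\theta\,\mathbb E\int_0^TQ_e\,dt$. Substitute $r_e=\rho_e+g\tau_e+V_{i(e)}-V_{j(e)}$ and $R=g+\sum_{\mathcal S}\rho_e\lambda_e$ to obtain

$$
L(\pi)=\limsup_{T\to\infty}\mathbb E\Lambda(T)/T. \tag{7}
$$

**Step 2: a typical time.** Fix a policy and put $L=L(\pi)+1$. We may assume $L\le N^{2/3}$. The parameter $s$ will be either a fixed root of $p$ with positive real part or a large real number at most $N$. With $\sigma=\operatorname{Re}s$, both cases satisfy $\sigma\ge c$, $|s|\le C\sigma$ and $|1-h_e|\ge c$.

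Move the time origin to an independent uniform point of $[1,T]$, with $T$ sufficiently large in terms of $N$ and the policy. Let $\mathcal F_0$ be the history at that point. Put $W=\sum_iI_i+\sum_{\mathcal S}Q_e$. Equation (7) and Fubini's theorem give

$$
\mathbb EW(0)+\sigma\,\mathbb E\!\int_0^\infty\! e^{-\sigma t}W\,dt
+\sigma\sum_{\mathcal D}\mathbb E|\hat D_e|+\sigma\sum_{\mathcal S}\mathbb E|\hat G_e|\le CL. \tag{8}
$$

Every long-run dispatch rate is at most $CN$, so also $\sigma\mathbb E|\hat D_e|\le CN$ for all $e$.

The average dispatch rates satisfy the balance and fleet equations within $CL$. Outside $\mathcal B$, they are within $CL$ of $Nx_e$. By the rank condition in Assumption 1, the same holds on $\mathcal B$. Therefore

$$
\mathbb EY_e(t)\ge cN\qquad\text{if }x_e>0\text{ and }0\le t\le1/\sigma. \tag{9}
$$

For a declined passenger route $e$, consider the passengers who arrive during $[-1,0]$ and whose patience lasts beyond time 1. Their number is Poisson with mean $\Theta(N)$. The expected number of dispatches on $e$ during $[-1,1]$ is at most $CL$. The inequalities of Chebyshev and Markov yield

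$$
\mathbb P\big(Q_e(t)=0\text{ for some }t\in[0,1]\big)\le CL/N. \tag{10}
$$

**Step 3: a discounted conservation law.** For a vector $w$ with $|w|=1$, put $a_e=w^\top m_e(s)$ and

$$
S=\sum_iw_iI_i+\sum_eh_ew_{j(e)}Y_e-\sum_{\mathcal S}a_eQ_e .
$$

A dispatch on $e$ changes $S$ by $-a_e$ if $e\notin\mathcal S$, and by zero otherwise. A finished trip changes it by $(1-h_e)w_{j(e)}$. Since $\mu_e(1-h_e)=sh_e$, integrating $d(e^{-st}S)$ gives

$$
S_0+\xi_A+\xi_F
=s\int_0^\infty e^{-st}\Big(\sum_iw_iI_i-\sum_{\mathcal S}a_eQ_e\Big)dt
+\sum_{e\notin\mathcal S}a_e\hat D_e-\sum_{\mathcal S}a_e\hat G_e. \tag{11}
$$

Here $S_0=S(0)-(N/s)\sum_{\mathcal S}a_e\lambda_e$ is $\mathcal F_0$-measurable, and

$$
\xi_A=-\sum_{\mathcal S}a_e\int_0^\infty e^{-st}d\tilde A_e,\qquad
\xi_F=\sum_e(1-h_e)w_{j(e)}\int_0^\infty e^{-st}d\tilde F_e.
$$

The sum $\xi=\xi_A+\xi_F$ has conditional mean zero, so $\mathbb E|S_0|\le\mathbb E|S_0+\xi|$. Step 2 now implies

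$$
\mathbb E|S_0|+\mathbb E|\xi|\le C\Big(L+\frac N\sigma\max_{\mathcal B}|a_e|\Big). \tag{12}
$$

**Step 4: parts (a) and (b).** A zone with $|w_j|=1$ has an incoming route with $x_e>0$. The martingales in $\xi$ are orthogonal, so (9) gives $\mathbb E|\xi|^2\ge cN/\sigma$. Applying (6) to real and imaginary parts gives $\mathbb E|\xi|^4\le C(N/\sigma)^2$. By Hölder's inequality,

$$
\mathbb E|\xi|\ge(\mathbb E|\xi|^2)^{3/2}(\mathbb E|\xi|^4)^{-1/2}\ge c\sqrt{N/\sigma}.
$$

For (a), take a root $s$ with positive real part and a left null vector $w$ of $M_{\mathcal B}(s)$. Then (12) gives $L\ge c\sqrt N$.

For (b), take $w$ from Proposition 1(c). Then $L\ge c\sqrt{N/s}-CNs^{-k-1}$. Choosing $s=KN^{1/(2k+1)}$ with $K$ large proves the claim.

**Step 5: part (c).** Choose small constants $\delta,\epsilon>0$, and set

$$
s=K(N/\log N)^{1/(2k+1)},\qquad H=\sqrt{\delta N\log N/s}.
$$

Take $K$ large enough that $Ns^{-k-1}\le\epsilon H$, and take $w$ from Proposition 1(c). Since $H=\Theta(N^\kappa(\log N)^{1-\kappa})$, it suffices to rule out $L\le\epsilon H$. Suppose that this inequality holds.

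We first bound the right side of (11) from above, in three groups.

- *Idle vehicles in critical zones.* By (10) and full matching, there are none during $[0,1]$, except with probability $CL/N$. Their contribution is then at most $Ne^{-s}=o(1)$.
- *Marginal dispatches.* We have $\hat D_e\le I_{i(e)}(0)+\sum_{e'}\hat F_{e'}$. By the inequalities of Markov and Chebyshev, this is at most $CN/s$, except with probability $CLs/N$. Their contribution is then at most $C\epsilon H$.
- *All other terms.* We have $w_i\le C/s$ at noncritical zones, and $-a_e\le C/s$ because $w\ge0$. By (8), these terms are bounded above by a nonnegative variable of mean at most $CL/s$. It exceeds $H/4$ with probability at most $C/s$.

As $s=O(N^{1/3})$, each exceptional probability is $O(s^{-1/2})$. For small $\epsilon$, it follows that

$$
\mathbb P(S_0+\xi>H/2)=O(s^{-1/2}). \tag{13}
$$

We next bound the same probability from below. A zone with $w_i=1$ is critical, so it has an outgoing saturated route, and $a_e\ge1/2$ on that route. The Poisson exponential formula shows that $\psi(b)=\log\mathbb Ee^{b\xi_A}$ satisfies

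$$c_1b^2N/s\le\psi(b)\le C_1b^2N/s\qquad(0\le b\le1).$$

Take $b=2Hs/(c_1N)$. Then $b\to0$, $bH\to\infty$ and $\psi(b)\ge2bH$. The Paley–Zygmund inequality for $e^{b\xi_A}$ gives

$$
\mathbb P(\xi_A\ge H)\ge\tfrac14e^{-\psi(2b)}\ge\tfrac14N^{-C_2\delta},
$$

where $C_2$ does not depend on $\delta$.

By (12), $S_0\ge-H/4$ with probability at least $1/2$ when $\epsilon$ is small. This event is independent of $\xi_A$. Travel clocks are independent of passenger arrivals. Hence, conditional on $\mathcal F_0$ and all future arrivals, $\xi_F$ has mean zero and variance at most $CN/s=o(H^2)$. It exceeds $-H/8$ with conditional probability at least $1/2$.

Thus $\mathbb P(S_0+\xi>H/2)\ge N^{-C_2\delta}/16$. For $C_2\delta<1/(4k+2)$, this contradicts (13). ∎

### B.3. Proof of Proposition 3

Obtain $\bar M(s)$ from $M(s)$ by replacing the first row with $(1/(s+\mu_e))_e$. For $s\ne0$, this is the sum of all rows divided by $s$. At $s=0$, it is the fleet row of (1). By Assumption 1, stability and Proposition 1(a), $\bar M_{\mathcal B}(s)$ has full row rank whenever $\operatorname{Re}s\ge0$.

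**(a)** The Hautus criterion (Sontag, 1998) states that a linear system is stabilizable if $(z,u)\mapsto(s-\mathbf A)z-\mathbf Bu$ is onto for every $\operatorname{Re}s\ge0$.

Fix a right side $(\zeta,\zeta')$ with $\sum_e\zeta_e=0$. We seek $d$ supported on $\mathcal B$, and put $y_e=(d_e+\zeta_e)/(s+\mu_e)$. Impose $\sum_ey_e=0$ and

$$\sum_{i(e)=i}d_e=\sum_{j(e)=i}\mu_ey_e\qquad(i=2,\dots,n).$$

This system has matrix $\bar M_{\mathcal B}(s)$, so it is solvable. Summing the equations for $y$ gives balance at zone 1 as well. Taking $q=\zeta'/(s+\theta)$ and $u=d|_{\mathcal U}$ proves surjectivity.

The quotient of $\mathcal Z$ by the stable subspace of $\mathbf A$ is therefore controllable. Each basis vector can be steered into that subspace by a smooth input supported in $[1,2]$. These inputs form $U$.

**(b)** Let the subscript “buf” select the buffer routes, and define

$$
J(s)=(s+\theta)\bar M_{\mathcal B}^{-1}\bar M_{\rm buf}=(s+\theta)M_{\mathcal B}^{-1}M_{\rm buf}.
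$$

The first expression shows that all poles have negative real part. The second is $O(s^{k+1})$ by Proposition 1(b). Thus, with $\partial=d/dt$, the operator $J(\partial)$ is a differential operator of order at most $k+1$ plus a causal convolution with an exponentially decaying kernel.

Set $d_{\rm buf}=-(\partial+\theta)f$, $d_{\mathcal B}=J(\partial)f$, and $d_e=0$ elsewhere. Put

$$y_e(t)=\int_{-\infty}^te^{-\mu_e(t-t')}d_e(t')\,dt'.$$

The identities $M(\partial)d=0$ and $\bar M(\partial)d=0$ give balance at every zone and $\sum_ey_e=0$. Hence $z^f=(y,f)$ and $u^f=d|_{\mathcal U}$ solve (2) and satisfy the stated bound. ∎

### B.4. Proof of Proposition 4

On the support of $x$, define the relative deficit $\delta_e=(1-Y_e/(N\tau_ex_e))^+$. The plan uses the whole fleet, so total deficit equals total surplus. Consequently,

$$\max_e|Y_e/N-\tau_ex_e|+|I|/N\le C|\delta|.$$

Define

$$
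\alpha_i=\frac{I_i+\sum_{j(e)=i}\mu_eY_e}{Nx_i},\qquad \beta_i=(1-\alpha_i)^+,\qquad
\Psi=\sum_{x_e>0}x_e\delta_e(\delta_e-\beta_{i(e)}).
$$

**Step 1: $\Psi\ge c|\delta|^2$.** With route sums taken over the support,

$$
2\Psi=\sum_ex_e(\delta_e-\beta_{i(e)})^2+\Big[\sum_ex_e\delta_e^2-\sum_ix_i\beta_i^2\Big].
$$

Since $\beta_j\le\sum_{j(e)=j}x_e\delta_e/x_j$, the bracket is nonnegative by Jensen's inequality.

If $\Psi=0$, then $\delta_e=\beta_{i(e)}=\beta_{j(e)}$ on the support. By connectivity, these numbers share one value $\beta$. If $\beta>0$, then $\alpha_j=1-\beta$ leaves no vehicle idle or outside the support. The fleet would have size $(1-\beta)N$, which is impossible. Thus $\delta=0$.

Both $\Psi$ and $|\delta|^2$ are continuous and positively homogeneous of degree two in the deviation of $(Y,I)/N$ from the plan. The preceding argument applies throughout the closed cone of deviations with sum zero and nonnegative idle and off-support coordinates. Compactness of the unit sphere in this cone proves the claim.

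**Step 2: the drift.** Put $m=\sqrt N$ and $\pi_q=(1-1/m)^q$. Define $W_e=Y_e+\sum_{q<Q_e}\pi_q$ on passenger routes and $W_e=Y_e$ on relocation routes. Then $0\le W_e-Y_e\le m$. Let $\mathcal A$ be the generator. We claim that, on the support,

$$
\mathcal AW_e\ge Nx_e(1-\beta_{i(e)})-\mu_eY_e-C\sqrt N. \tag{14}
$$

If $Q_e=0$, every passenger arrival raises $W_e$ by one, and $\lambda_e\ge x_e$.

If $Q_e=q\ge1$, the origin has no idle vehicle, so dispatches occur at rate at least $Nx_e\alpha_{i(e)}$. Each raises $W_e$ by $1-\pi_{q-1}$. Each passenger arrival raises it by $\pi_q\ge\pi_{q-1}-1/m$. Abandonment contributes $-\theta q\pi_{q-1}\ge-Cm$. Together these give (14).

On a relocation route in the support, the origin again has no idle vehicle, and the same dispatch bound gives (14).

Let

$$\Phi_1=\sum_{x_e>0}\tau_ex_e\big[(1-W_e/(N\tau_ex_e))^+\big]^2.$$

The bracketed quantity lies between $\delta_e-C/\sqrt N$ and $\delta_e$. The quadratic variation rate of $W_e$ is at most $CN$. Taylor's inequality, (14) and Step 1 give

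$$
\mathcal A\Phi_1\le-2\Psi+C|\delta|/\sqrt N+C/N\le-c|\delta|^2+C/N.
$$

**Step 3: the queues.** On passenger routes, put $P_e=(Q_e+Y_e)/N-\bar q_e-\tau_ex_e$. Dispatches do not change $P_e$. Under any policy its drift is

$$
-\theta P_e+(\theta-\mu_e)(Y_e/N-\tau_ex_e). \tag{15}
$$

Its quadratic variation rate is at most $C(1+|P_e|)/N$. For a small constant $\epsilon$, the function $\Phi=\Phi_1+\epsilon\sum_eP_e^2$ therefore satisfies

$$
\mathcal A\Phi\le-c\,\mathsf d^2+C/N,\qquad c\,\mathsf d^2-C/N\le\Phi\le C\mathsf d^2.
$$

Grönwall's inequality proves the first claim. The long-run profit is the time average of $\sum_er_e\mu_e\mathbb EY_e$, which proves the second. ∎

### B.5. Proof of Proposition 5

We choose an auxiliary constant $\eta_1$ first, followed by $\eta,K_0,K_1,K_2$. Constants multiplying powers of $\eta$ below are independent of these choices.

Each queue is dominated by an infinite-server queue. Hence $\mathbb E\,\mathsf d^2\le C$ at the start of all sufficiently late cycles. For large $K_0$, Proposition 4 shows that the reset ends with $\mathsf d\le\eta^2$, except with probability $O(1/N)$. In that case no vehicle is idle, since every default route is either a relocation route in the support or has a positive queue.

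Restart the clock at the beginning of tracking, and put $T=N^2$. Let $T^*$ be the first time that failure occurs or one of the following conditions is violated:

1. $|z|$, $|u|$ and, on marginal passenger routes, $|Q_e-N\bar q_e|$ are at most $\eta_1N$;
2. each zone has at most $\log^2N$ outstanding jobs;
3. $|I|\le\sqrt N$.

Choose $\eta_1$ so that, before $T^*$, marginal queues and job rates are positive, and each zone's vehicle arrival rate exceeds a fixed upper bound on its job rate by $cN$. This is possible because $x_{e_i}>0$. All processes in Steps 1–3 are stopped at $T^*\wedge T$.

**Step 1: the disturbance.** Outstanding jobs in each zone are dominated by an initially empty $M/M/1$ queue whose load is a constant below one. Their mean is $O(1)$. Except with probability $O(1/N)$, they stay below $\frac12\log^2N$, and at most $C\log^2N$ jobs are cancelled in any unit interval.

On a route with jobs, dispatches equal jobs created minus jobs outstanding or cancelled. Assignments to a default route equal vehicle arrivals minus these dispatches. Compensating the counting processes and comparing with (2) gives $\omega=\omega_1+\omega_2+\omega_3$, where:

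- $\omega_1$ is a martingale with bounded jumps and quadratic variation rate at most $CN$;
- $\omega_2$ is a fixed linear function of outstanding and cumulative cancelled jobs;
- $|\dot\omega_3|\le C|I|$, which accounts for including waiting vehicles in $y$ and $q$.

Put $\nu=\sqrt N\log N$. By (6), except with probability $O(1/N)$, the process $\omega$ oscillates by at most $C\nu$ on every unit interval. The same holds for the martingale part of $Q_e+Y_e$ on marginal passenger routes. We work on the intersection of these events.

**Step 2: the state remains near the plan.** By (3) and linearity,

$$z^0(t)=Z(t)z^0(0)+\int_0^tZ(t-t')\,d\omega(t').$$

The functions $Z,U$ and their derivatives decay exponentially. Integrating by parts on unit intervals gives

$$
|z^0(t)|+|u^0(t)|\le C\eta^2Ne^{-ct}+C\nu. \tag{16}
$$

For large $K_0$, this is at most $C\nu$ after $t_0$. Each coordinate of $\varphi$ moves toward that of $-q^0(t_m)$ without passing it, so $|\varphi|\le C\nu$. Its derivatives of orders $1,\dots,k+1$ are bounded by

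$$C\ell\Delta^{-k-1}=CK_1K_2^{-k-1/2}N\le\eta N$$

when $K_2$ is large. Proposition 3(b) and (16) now give $|z|+|u|\le C\eta N$.

Solving the linear equation with drift (15) gives $|Q_e-N\bar q_e|\le C\eta N$ on marginal passenger routes. For $\eta$ small relative to $\eta_1$, condition 1 cannot be the first to fail. Step 1 gives the same conclusion for condition 2.

**Step 3: the buffers.** This step is needed only for $k\ge1$. Until $t_0+1$, equations (4) and (16) give $q_v\ge\eta N/2$. Afterwards,

$$q_v\ge2\ell-|q^0+\varphi|.$$

From $t_0+2$ on, we also have $|q|\le2\ell+|q^0+\varphi|$.

Let $\zeta_m$ be $\sqrt{N\Delta}$ plus the oscillation of $\omega_1$ on $[t_m,t_{m+1}]$. The other contributions to the oscillation of $q^0$ total at most $C\nu\Delta+C\log^2N=o(\sqrt{N\Delta})$. Thus $\zeta_m$ bounds that oscillation. Define

$$
E_0=C\nu,\qquad E_{m+1}=(E_m-\ell)^++\zeta_m .
$$

By (5), up to the stopping time, $|\varepsilon_m|\le E_m$ and $|q^0+\varphi|\le E_m+\zeta_m$ on the $m$th interval.

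*Case $\gamma=\log N$.* There are at most $N^3$ intervals. For large $K_1$, inequality (6) gives $\zeta_m\le\ell/2$ on all of them, except with probability $O(1/N)$. Then $E_m\le\ell$ after $O(\nu/\ell)$ intervals, which take $o(1)$ time. From $t_0+1$ on, $|q^0+\varphi|\le3\ell/2$ and hence $q_v\ge\ell/2$. No buffer empties.

*Case $\gamma=1$.* By (6), we can choose $K_1$ so that the conditional mean of $e^{\zeta_m/\sqrt{N\Delta}}$, given the past at $t_m$, is at most $e^{K_1}/2$. For $X_m=e^{E_m/\sqrt{N\Delta}}$, this yields

$$\mathbb EX_{m+1}\le\tfrac12\mathbb EX_m+\tfrac12e^{K_1}.$$

Since $\log X_0=O(\Delta^{-1/2}\log N)=o(1/\Delta)$, we have $\mathbb EX_m\le C$ for $m\ge1/\Delta-1$. For these $m$, the quantity $E_m+\zeta_m$ has mean $O(\ell)$. Except with probability $O(1/N)$, it stays below $\sqrt{N\Delta}\log^2N=o(\sqrt N)$ throughout the phase. Since $I_v=(-q_v)^+$, condition 3 does not fail.

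In both cases, and also when $k=0$, we conclude that $\mathbb P(T^*\le T)=O(1/N)$.

**Step 4: the loss.** We use (7). Before $T^*$, no declined route is dispatched. The expected contributions to $\Lambda$ in one cycle are:

- $O(N\log N)$ from the reset and the first $t_0+2$ units of tracking;
- $O(N)$ from passengers already waiting on saturated nondefault routes when tracking begins;
- $O(T)$ from outstanding jobs;
- $O(T\ell)$ from buffer queues and idle vehicles after $t_0+2$, a term that is absent when $k=0$;
- $O(T)$ from exceptional events and the time after $T^*$.

For the last item, the loss rate before $T^*$ is at most $CN$. The conditional expected loss afterwards is at most $CNT+C\sum_{\mathcal S}Q_e(T^*)$. The events concerned have probability $O(1/N)$, and the queue term has expectation $O(N)$.

Every cycle has length $t_0+T$. Dividing by this length proves the proposition. ∎

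### B.6. Proof of Proposition 6

For the upper bound, add a zero-reward relocation loop with mean time one at every zone. An unrestricted policy can simulate these loops by keeping vehicles idle. Distribute the unused fleet positively among them, and include them in $\mathcal B$.

The enlarged plan uses the whole fleet and has no critical zone. Its matrix $\bar M_{\mathcal B}(s)$ has full row rank on the closed right half-plane: the tree and one loop suffice at zero, and the loops suffice elsewhere. Without critical zones, Sections B.3 and B.5 use the basis only through this rank condition. Identity (7) remains valid with $g=0$. Hence $L^*=O(1)$.

For the lower bound, attach a formal loop at $o$ to the tree and apply Proposition 1(c). Since $k\ge1$, we may use the row of a tree route. That row vanishes at $o$, so $w_o=0$.

Estimate (10) still holds. Under full matching, it bounds the time average of $\mathbb EI_i$ by $CL$ for every $i\ne o$. Thus (8) holds with $I_o$ omitted, which suffices for (12).

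Step 5 of Section B.2 now applies with one change. Marginal routes leaving $o$ have $a_e\le0$, so they are dropped when bounding (11) from above. That step does not use (9), and it gives the stated lower bound. ∎
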